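# How Many Subsamples Does the Stability Approach Need? A Sharp Threshold for Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** StARS-RRR selects the rank in reduced-rank regression by scanning a grid of tuning parameters until the ranks fitted on $N$ random subsamples agree. Its consistency theory starts the scan at the upper edge of the noise spectrum, which is unknown in practice. A scan that starts lower may stop where the subsamples agree by accident. In this paper, we determine how many subsamples rule out such accidents. Let $m$ be the largest possible rank and $K$ the size of the grid. Under Gaussian errors, there is a sharp threshold at
$$N^*=\frac{2\log (K\wedge m)}{\log\log m}.$$
With $\alpha N^*$ subsamples and $\alpha<1$, there are $(K\wedge m)^{1-\alpha+o(1)}$ stable but spurious ranks, and the selected rank is of order $m$ however strong the signal is. With $\alpha>1$ there are none. The existing guarantee requires $N$ of larger order than $m^2$. The threshold does not depend on the subsampling fraction, and the subsamples may overlap heavily. The result rests on a new theorem about coincidences among the singular value counts of a growing number of correlated Gaussian matrices.

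## 1 Introduction

Rank determination is a central problem in reduced-rank regression. The estimators of Bunea, She and Wegkamp (2011) and Chen, Dong and Chan (2013) count the singular values of the fitted response that exceed a threshold. They are consistent when the threshold is suitably matched to the noise level, and Bing and Wegkamp (2019) gave a self-tuning version.

Stability approaches choose a tuning parameter by comparing fits across subsamples (Meinshausen and Bühlmann, 2010; Liu, Roeder and Wasserman, 2010). For low-rank problems, Taeb, Shah and Chandrasekaran (2020) and Chandak and Yun (2026) compare estimated subspaces. Wen, Wang and Jiang (2022) compare the estimated ranks themselves. Their method, StARS-RRR, increases the tuning parameter until the sample variance of these ranks is small. They prove consistency for a grid of fixed size whose first point is at least a quantile of the largest noise singular value. They also require $m^4b/n\to0$, where $b$ is the subsample size, and $N/m^2\to\infty$.

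A user who does not know the noise level will scan through the noise spectrum. Rank is an integer, and singular values are very rigid: the number above a given level has variance of order only $\log m$ (Gustavsson, 2005; Su, 2006). Thus agreement by chance is not rare, and the scan offers up to $m$ opportunities for it. How many subsamples are needed before it stops happening?

Heuristically, $N$ independent counts agree at one level with probability about $(\log m)^{-N/2}$. Equating this to $1/(K\wedge m)$ gives $N^*$. Two kinds of dependence stand between this calculation and a proof. Counts at different levels are strongly correlated. In addition, subsamples of the recommended size $0.7n$ share most of their observations, and we need to control events of probability about $1/m$ involving a growing number of them.

Local limit theorems for the count of a single ensemble appear in Forrester and Lebowitz (2014) and Nikeghbali (2026). Kolupaiev (2025) proves asymptotic independence of the local statistics of two correlated matrices. These results do not cover the joint events needed here, and to our knowledge coincidences among many counting functions have not been studied.

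In this article, we prove both sides of the threshold and find the number of spurious ranks below it. The proof conditions on the noise that the subsamples share. A two-sided shift of the singular values, in the manner of the Mermin–Wagner argument (Pfister, 1981; Richthammer, 2007), works for any value of the shared noise. A count of invariant polynomials shows that the shared noise carries only a bounded amount of information about each spectrum. Hermite expansions and integer partitions were used in a similar way for permuted databases by Elimelech and Huleihel (2024), and orthogonal invariants are counted for a related testing problem in arXiv:2612.35029.

## 2 Methodology

### 2.1 The estimated rank

Consider the model $Y=XC+E$, where $Y$ is $n\times q$, the design $X$ is deterministic with rank $r_{\mathrm x}$, and $C$ has rank $r^*$. Let $d_i(\cdot)$ denote the $i$th largest singular value and $P$ the projection onto the column space of $X$. The adaptive nuclear norm estimator has rank
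$$\hat r_\lambda=\#\{i: d_i(PY)>\lambda^{1/(\gamma+1)}\},$$
where $\gamma\ge0$ is fixed (Chen, Dong and Chan, 2013). With $\sigma^2$ the error variance, we call $x=\lambda^{1/(\gamma+1)}/\sigma$ the *level* of $\lambda$. Put
$$m=r_{\mathrm x}\wedge q,\qquad \bar m=r_{\mathrm x}\vee q,\qquad e_\pm=\sqrt{\bar m}\pm\sqrt m,\qquad \Delta=m^{-1/6}.$$
The noise spectrum fills the levels in $[e_-,e_+]$, and its edges fluctuate on the scale $\Delta$.

### 2.2 StARS-RRR and spurious stable ranks

Draw $N\ge2$ subsamples $S_1,\dots,S_N$ of size $b$, uniformly and independently of each other and of $E$. The instability $\hat D(\lambda)$ is the sample variance of $\hat r_\lambda(S_1),\dots,\hat r_\lambda(S_N)$. Given a grid $\Lambda$ of $K$ values and a tolerance $\eta\ge0$, we call $\lambda\in\Lambda$ *stable* if $\hat D(\lambda)\le\eta$.

Suppose that the most frequent rank occurs $N_1$ times. Then at least $N(N-N_1)/2$ pairs of subsamples disagree, so $\hat D(\lambda)\ge(1-N_1/N)/2$. Hence at least $(1-2\eta)N$ subsamples share one rank at a stable $\lambda$. We call this rank *stable*, and we call it *spurious* if it lies strictly between $r^*$ and $m$. Let $V$ be the number of distinct spurious stable ranks.

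The full rank $m$ is trivially stable for very small $\lambda$, so the scan must skip it. We let $\hat\lambda$ be the smallest stable $\lambda$ whose shared rank is less than $m$, and we report the full-data rank $\hat r_{\hat\lambda}$. Note that the values $\eta=0.001$ and $N=100$ used by Wen, Wang and Jiang (2022) demand unanimity, because a nonzero $\hat D(\lambda)$ is at least $1/N$.

## 3 A Sharp Threshold for the Number of Subsamples

All limits are taken as $n\to\infty$. We impose the following assumptions.

**Assumption 1.** The entries of $E$ are independent $N(0,\sigma^2)$, $r^*$ is fixed, $m\to\infty$, and $\bar m/m\to y\in(1,\infty)$.

**Assumption 2.** We have $\eta\to0$ and $\limsup b/n<1$. The largest leverage $h_{\max}=\max_iP_{ii}$ satisfies $h_{\max}(n/b)\log^3n\to0$.

**Assumption 3.** We have $\log(K\wedge m)/\log m\to\theta\in(0,1]$. For some $\epsilon_0>0$, the grid has $m^{\theta-o(1)}$ levels in $[e_-+\epsilon_0\sqrt m,\ e_+-\epsilon_0\sqrt m]$ at mutual distances at least $m^{-1/2}$.

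For a design with $h_{\max}=O(r_{\mathrm x}/n)$, the leverage condition holds once $b\gg m\log^3n$. Both $b=0.7n$ and $b=o(n)$ are allowed. Assumption 3 says that the grid crosses the noise spectrum. It holds for $K=m^{\theta+o(1)}$ levels equally spaced, on the linear or logarithmic scale, over an interval $[c\sqrt m,c'\sqrt m]\supset[e_-,e_+]$. With $\theta=1$, it also holds for any finer such grid. No condition is placed on the size of $C$.

We proceed in three steps. First, we solve the underlying random matrix problem. For $m\times\bar m$ matrices $Z_1,\dots,Z_N$, let $\mathcal N_j(x)=\#\{i:d_i(Z_j)>x\}$. We say that $k$ is a *$\tau$-common rank at level $x$* if $\mathcal N_j(x)=k$ for at least $(1-\tau)N$ indices $j$.

**Theorem 3.1.** *Let $m,\bar m$ and the grid be as in Assumptions 1 and 3. Fix an integer $r\ge0$ and $t\in(0,1)$, and let $\tau\to0$. Let $Z_j=\Theta_j+\Gamma_j$, where $\Theta_j$ is deterministic with rank at most $r$. Suppose that each $\Gamma_j$ has independent $N(0,1)$ entries, and that all the entries together are jointly Gaussian with covariance matrix $\succeq tI$. Let $V_\tau$ be the number of integers in $(r,m)$ that are $\tau$-common at some level of the grid, and let $N/N^*\to\alpha$.*

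*(a) If $0\le\alpha<1$, then $V_\tau=(K\wedge m)^{1-\alpha+o_P(1)}$. The lower bound is attained by $0$-common ranks at the separated levels in Assumption 3.*

*(b) If $1<\alpha<\infty$, then $P(V_\tau=0)\to1$. Moreover, for each fixed $T$, with probability tending to one no rank $k\le r$ is $\tau$-common at a level $x\le e_++T\Delta$.*

The theorem covers independent matrices as well as matrices with entrywise correlation $0.99$, and the answer is the same. In particular, take $N$ independent real Wishart matrices and a fine grid. They share a spectral gap of the same index when $N\le(2-\epsilon)\log m/\log\log m$, and they do not when $N\ge(2+\epsilon)\log m/\log\log m$.

Second, we show that overlapping subsamples fit this framework.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold.*

*(a) If $N/N^*\to\alpha\in[0,1)$, then $V=(K\wedge m)^{1-\alpha+o_P(1)}$.*

*(b) If $\liminf N/N^*>1$, then $P(V=0)\to1$.*

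Part (a) holds even for $\eta=0$, so lowering the tolerance cannot compensate for too few subsamples. Refining the grid raises the threshold until $K$ reaches $m$, and has no further effect on it after that.

Third, we translate the threshold into a statement about the selected rank.

**Corollary 3.1.** *Suppose Assumptions 1–3 hold.*

*(a) If $\limsup N/N^*<1$, then $P(\hat r_{\hat\lambda}\ge cm)\to1$ for some $c>0$. For the equally spaced grids above, $\hat r_{\hat\lambda}/m\to1$ in probability.*

*(b) Let $\liminf N/N^*>1$ and $N\le m$. Suppose that for some fixed $\epsilon>0$ the grid has a level $x_0\ge(1+\epsilon)e_+$ which, if $r^*\ge1$, also satisfies*
$$\sqrt{b/n}\;d_{r^*}(XC)\ge(1+\epsilon)\,\sigma\,(x_0+e_+).$$
*Then $P(\hat r_{\hat\lambda}=r^*)\to1$.*

The signal condition in part (b) is of the same kind as Assumption 2 of Wen, Wang and Jiang (2022), and we have not tried to weaken it. The point is that, with the same data and the same grid, changing $N$ by a factor $1+\epsilon$ moves the output from almost full rank to the true rank.

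## 4 Discussion

The number of subsamples is usually viewed as a Monte Carlo parameter. For StARS-RRR it also acts as a multiplicity correction. Each additional subsample divides the chance of accidental agreement at a level by about $\sqrt{\log m}$, and overlap between subsamples does not change this leading order.

Our results have several limitations. First, the error terms decay very slowly, so $N^*$ should not be read as a numerical recommendation for moderate $m$. Second, we use Gaussian errors throughout, and we exclude growing $r^*$ and the square case $y=1$. Third, the constant in Lemma 3 below diverges as $b/n\to1$. How few observations can be left out before the noise spectrum itself becomes stable is a separate question, which we do not answer.

## Appendix A. Technical Proofs

### A.1 Lemmas

In the setting of Theorem 3.1 we may write
$$Z_j=M_j+\sqrt t\,G_j,\qquad M_j=\Theta_j+W_j .$$
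Here the $G_j$ are independent standard Gaussian matrices, independent of $(W_1,\dots,W_N)$, and each $W_j$ has independent $N(0,1-t)$ entries. Given $(M_1,\dots,M_N)$, the $Z_j$ are independent.

Lemmas 1–6 concern one matrix, so we drop the index $j$. We write $s=(s_1>\dots>s_m)$ for the singular values of $Z$, and $\#I$ for the number of them in $I$. The constants in $\lesssim$ and $\asymp$, and $c,c_1,c_2,\ldots$, may depend on $y,t,r,\epsilon_0$ but not on $\Theta$.

The Marchenko–Pastur density, normalized to have mass $m$, is
$$\nu(x)=\frac{\sqrt{(e_+^2-x^2)(x^2-e_-^2)}}{\pi x}\quad\text{on }[e_-,e_+].$$
Let $\nu(I)$ be the mass of $I$, and let $\bar\nu(x)=\nu((x,\infty))$. Let $\ell(x)$ be the distance from $x$ to the complement of $(e_-,e_+)$, and put $\kappa(x)=(\ell(x)/\Delta)^{3/2}\le m$. On $(e_-,e_+)$,
$$\nu(x)\asymp m^{1/4}\ell(x)^{1/2},\qquad w(x):=\frac1{\nu(x)}\asymp\frac{\ell(x)}{\kappa(x)},\qquad \nu(\{\kappa\le v\})\lesssim v. \tag{A.1}$$
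Thus $w$ is the local spacing, and $\kappa$ is comparable to the number of singular values between $x$ and the nearer edge.

We use the following published facts.

* **(F1)** Pool the singular values of independent real standard Gaussian matrices of sizes $m\times\bar m$ and $(m+1)\times(\bar m+1)$. Those in even positions have the law of the singular values of an $m\times\bar m$ complex standard Gaussian matrix (Forrester and Rains, 2001).
* **(F2)** For the complex matrix, the count in an interval $I$ is distributed as a sum of independent Bernoulli variables (Hough et al., 2006). Its mean is $\nu(I)+O(1)$, uniformly in $I$ (Götze and Tikhomirov, 2005). For $I=(x,\infty)$ with $\ell(x)\ge c\sqrt m$, its variance is $O(\log m)$ (Su, 2006). See also Dallaporta (2013, Section 1.1).
* **(F3)** For the real matrix $\Gamma$, we have $d_1(\Gamma)=e_++O_P(\Delta)$ (Johnstone, 2001) and $d_m(\Gamma)=e_-+O_P(\Delta)$ (Feldheim and Sodin, 2010). Also $P(d_1(\Gamma)>e_++v)\le e^{-v^2/2}$ for $v>0$ (Davidson and Szarek, 2001).

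**Lemma 1.** *For every interval $I$, we have $Ee^{\#I}\lesssim e^{4\nu(I)}$ and $Ee^{-\#I}\lesssim e^{-\nu(I)/3}$. In particular, $E\#I\lesssim1+\nu(I)$. If $\ell(x)\ge c\sqrt m$, then $E\{\mathcal N(x)-\bar\nu(x)\}^4\lesssim\log^2m$.*

*Proof.* Adding $\Theta$, or deleting a row and a column, changes every count by $O(1)$. So we may take $\Theta=0$. By (F1), the sum of two independent copies of $\#I$ can be coupled to equal $2\#_{\mathbb C}I+O(1)$, where $\#_{\mathbb C}$ is the complex count. By (F2),
$$(Ee^{\pm\#I})^2\lesssim Ee^{\pm2\#_{\mathbb C}I}\lesssim\exp\{(e^{\pm2}-1)\nu(I)\}.$$
For the last claim, let $\xi,\xi'$ be independent copies of $\mathcal N(x)-\bar\nu(x)$. The coupling and (F2) give $|E\xi|\lesssim1$ and $E(\xi+\xi')^4\lesssim\log^2m$. By Jensen's inequality, $E(\xi+E\xi)^4\le E(\xi+\xi')^4$. ∎

The next lemma adapts the interlacing argument of Nguyen, Tao and Vu (2017).

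**Lemma 2.** *For $1\le k<m$ and $\epsilon>0$, we have $P(s_k-s_{k+1}\le\epsilon/\sqrt m)\lesssim\sqrt\epsilon$.*

*Proof.* Replace $Z$ by $OZ$, where $O$ is an independent Haar orthogonal matrix. Let $u,v$ be the left and right singular vectors for $s_k$. Up to sign, $u$ is uniform on the sphere. Delete the last row $z$, and let $s'\in[s_{k+1},s_k]$ be the $k$th singular value of the remaining matrix, with right singular vector $v'$. Then
$$(s_k^2-s'^2)\langle v,v'\rangle=\langle z,v'\rangle\langle z,v\rangle=\langle z,v'\rangle\,s_ku_m .$$
Hence $|\langle z,v'\rangle|\,|u_m|\le2(s_k-s_{k+1})$. Given $O$ and the other rows, $\langle z,v'\rangle$ is normal with variance one. So the events $|\langle z,v'\rangle|\le\sqrt{2\epsilon}$ and $|u_m|\le\sqrt{2\epsilon/m}$ both have probability $O(\sqrt\epsilon)$, and a small gap forces one of them. ∎

**Lemma 3.** *There is a function $\chi=\chi(M)\ge1$ with*
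$$E\chi^2\le\prod_{d\ge1}\{1-(1-t)^d\}^{-(2r^2+1)}<\infty$$
*such that $P(s\in\mathcal A\mid M)\le\chi\,P(s\in\mathcal A)^{1/2}$ for all Borel sets $\mathcal A$ simultaneously.*

*Proof.* After rotation, $\Theta$ is supported in the upper left $r\times r$ block. Then $f(\Gamma)=1\{s(\Theta+\Gamma)\in\mathcal A\}$ is invariant under the group $O(m-r)\times O(\bar m-r)$, acting on the remaining rows and columns.

This group preserves each Hermite chaos. So the invariant subspace of Gaussian $L^2$ has an orthonormal basis $(H_a)$, containing the constant $1$, with $H_a$ in the chaos of some degree $d_a$. Put $\varrho=\sqrt{1-t}$. The conditional law of $\Gamma$ given $W$ has a square integrable density with respect to the unconditional law. Mehler's formula and the Cauchy–Schwarz inequality therefore give
$$E[f(\Gamma)\mid W]=\sum_a\varrho^{d_a}\langle f,H_a\rangle H_a(W/\varrho)\le\|f\|_2\,\chi,\qquad \chi^2:=\sum_a\varrho^{2d_a}H_a(W/\varrho)^2 .$$
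We have $E\chi^2=\sum_d(1-t)^dn_d$, where $n_d$ is the dimension of the invariant part of the $d$th chaos. As a representation, this chaos is isomorphic to the homogeneous polynomials of degree $d$.

By the first fundamental theorem for orthogonal groups (Weyl, 1939), the invariant polynomials are spanned by complete contractions of indices. These factor into cycles and paths. Thus, with $B=\Gamma_{22}$ the lower right block, the invariants are generated by the traces $\operatorname{tr}(BB^T)^{k+1}$ and the entries of the $r\times r$ matrices
$$\Gamma_{11},\qquad\Gamma_{12}(B^TB)^k\Gamma_{12}^T,\qquad\Gamma_{21}^T(BB^T)^k\Gamma_{21},\qquad\Gamma_{12}B^T(BB^T)^k\Gamma_{21}\qquad(k\ge0).$$
There are at most $2r^2+1$ generators of each degree. Counting monomials in the generators gives the stated product. ∎

For a compact interval $J\subset[e_-/2,\infty)$, let $\mathcal F_J$ be generated by the pairs $(i,s_i)$ with $s_i\notin J$. Let $\mathcal H$ denote either $\sigma(M)$ or $\sigma(M)\vee\mathcal F_J$.

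**Lemma 4.** *Let $\phi$ be piecewise smooth, $\frac12$-Lipschitz and zero outside $J$. Put $\phi_i=\phi(s_i)$, $\Phi_\pm(s)=(s_i\pm\phi_i)_{i\le m}$, and*
$$\mathcal E=\sum_{i\le j}\Big(\frac{\phi_i-\phi_j}{s_i-s_j}\Big)^2+c_1\sum_i\phi_i^2,$$
*where the quotient means $\phi'(s_i)$ when $i=j$. For a suitable $c_1$ and every Borel set $\mathcal A$,*
$$\{P(s\in\Phi_+\mathcal A\mid\mathcal H)\,P(s\in\Phi_-\mathcal A\mid\mathcal H)\}^{1/2}\ge E[e^{-\mathcal E}1\{s\in\mathcal A\}\mid\mathcal H].$$

*Proof.* Given $M$, the density of $s$ is
$$p(s)\propto\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{\bar m-m}\;e^{-\|s\|^2/(2t)}\,\Psi(s).$$
Here $\Psi(s)$ is the Haar average of $\exp\{\langle M,O\operatorname{diag}(s)O'\rangle/t\}$ over left and right singular frames $O,O'$. It is log-convex, so $\Psi(\Phi_+s)\Psi(\Phi_-s)\ge\Psi(s)^2$ whatever $M$ is.

The maps $\Phi_\pm$ are bijections that preserve order, preserve $J$, and fix the coordinates outside $J$. Let $\mathcal J_\pm$ be their Jacobians. Then $p(\Phi_+s)\mathcal J_+\,p(\Phi_-s)\mathcal J_-/p(s)^2$ is at least
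$$\prod_{i\le j}\Big\{1-\Big(\frac{\phi_i-\phi_j}{s_i-s_j}\Big)^2\Big\}\prod_{i<j}\Big\{1-\Big(\frac{\phi_i+\phi_j}{s_i+s_j}\Big)^2\Big\}\prod_i\Big(1-\frac{\phi_i^2}{s_i^2}\Big)^{\bar m-m}e^{-\phi_i^2/t}.$$
All the quotients have absolute value at most $1/2$, and $1-v^2\ge e^{-2v^2}$ for $|v|\le1/2$. Also $(\phi_i+\phi_j)^2/(s_i+s_j)^2\le\phi_i^2/s_i^2+\phi_j^2/s_j^2$, and $\bar m/s_i^2\lesssim1$ on $J$. So the display is at least $e^{-2\mathcal E}$.

Take square roots, integrate over $\mathcal A$, and apply the Cauchy–Schwarz inequality. To condition on $\mathcal F_J$, integrate only over the coordinates in $J$. ∎

**Lemma 5.** *Let $w=w(x)$, $\kappa=\kappa(x)$ and $L_0\le L\le\sqrt\kappa$, where $L_0$ is a large constant. Let $J=[x-Lw,x+Lw]$, and for an integer $k$ put $F(u)=P(\mathcal N(x+wu)=k\mid\mathcal H)$. There is an event $\mathcal G$, determined by $s$, with $P(\mathcal G^c)\lesssim e^{-\sqrt L}$, such that for $|u|,|z|\le\sqrt L$,*
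$$\{F(u+z)F(u-z)\}^{1/2}\ge e^{-c_2z^2/\log L}\,P(\mathcal N(x+wu)=k,\ \mathcal G\mid\mathcal H). \tag{A.2}$$

*Proof.* Use the local coordinates $u_i=(s_i-x)/w$. By (A.1), we have $J\subset(e_-,e_+)$ and $\nu\asymp1/w$ on $J$. The $\nu$-mass of $\{|u|\le R\}$ is $O(R(1+R/\kappa)^{1/2})$. Apply Lemma 1 at the radii $2^l\sqrt L$, $l\ge0$. This gives an event $\mathcal G$ of the stated probability on which
$$\#\{i:|u_i|\le R\}\lesssim R(1+R/\kappa)^{1/2}\qquad\text{for all }R\ge\sqrt L. \tag{A.3}$$
Let $f(u)=1$ for $|u|\le\sqrt L$, let $f(u)=2-2\log|u|/\log L$ for $\sqrt L\le|u|\le L$, and let $f=0$ elsewhere. Take $\phi(x+wu)=zwf(u)$. This function is $\frac12$-Lipschitz. Moreover, $\Phi_\pm$ maps $\{\mathcal N(x+wu)=k\}$ onto $\{\mathcal N(x+w(u\pm z))=k\}$ when $|u|\le\sqrt L$. By Lemma 4, it remains to show that $\mathcal E\lesssim z^2/\log L$ on $\mathcal G$.

Let $|u|\le|v|$ and $\bar u=|u|\vee\sqrt L$. The difference $f(u)-f(v)$ vanishes unless $\bar u<L$ and $|v|\ge\bar u$. In that case,
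$$\Big|\frac{f(u)-f(v)}{u-v}\Big|\le\frac2{\log L}\cdot\frac{\log(|v|/\bar u)}{|v|-\bar u}\lesssim\frac{1+\log(|v|/\bar u)}{|v|\log L}.$$
Let $R\le L$ be one of the dyadic radii, and let $l\ge0$. By (A.3), there are $O(2^{3l/2}R^2)$ pairs with $\bar u\in[R,2R)$ and $|v|\in[2^lR,2^{l+1}R)$. Each has squared quotient $O((1+l)^24^{-l}R^{-2}\log^{-2}L)$. Summing over $l$ and over the $O(\log L)$ radii gives $O(1/\log L)$. Finally, $\sum_i\phi_i^2\lesssim z^2w^2L\lesssim z^2m^{-1/3}\lesssim z^2/\log L$. ∎

**Lemma 6.** *Put $\psi(v)=(\log\log v)^2/\sqrt{\log v}$. For all $k$, and all $x$ with $\kappa(x)$ larger than a constant,*
$$P(\mathcal N(x)=k\mid M)\lesssim\chi\,\psi(\kappa(x)),\qquad P(\mathcal N(x)=k)\lesssim\psi(\kappa(x)).$$

*Proof.* Use Lemma 5 with $\mathcal H=\sigma(M)$ and $L=\sqrt\kappa$. Let $A=(\log\log\kappa)^2$ and $n_0=\lfloor\sqrt{\log L}/A\rfloor$. Consider the levels $x+wiA$ with $|i|\le n_0$. The number of them at which $\mathcal N=k$ is at most one plus the number of empty intervals between consecutive levels. By Lemmas 1 and 3, each interval is empty with conditional probability $O(\chi e^{-cA})$. Hence
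$$\sum_{|i|\le n_0}F(iA)\lesssim1+n_0\chi e^{-cA}.$$
On the other hand, for $1\le i\le n_0$, (A.2) gives
$$F(iA)+F(-iA)\ge2e^{-c_2}\{F(0)-P(\mathcal G^c\mid M)\}.$$
Lemma 3 gives $P(\mathcal G^c\mid M)\lesssim\chi e^{-\sqrt L/2}$. Therefore
$$F(0)\lesssim n_0^{-1}+\chi e^{-cA}+\chi e^{-\sqrt L/2}\lesssim\chi\,\psi(\kappa).$$
Taking expectations gives the second claim. ∎

Lemma 6 gives no information at a bounded number of spacings from an edge. The next lemma covers that region.

**Lemma 7.** *Let $N\to\infty$ and $\tau\to0$, and fix $k_0\ge r$ and $T_0$. With probability tending to one, no rank in $(r,k_0]\cup[m-k_0,m)$ is $\tau$-common at any level, and no rank $k\le r$ is $\tau$-common at a level $x\le e_++T_0\Delta$.*

*Proof.* Fix $\epsilon>0$. For $T\ge T_0\vee1$, let $\phi$ equal $2T\Delta$ within distance $T\Delta$ of $e_+$, and let it decrease linearly to zero at distance $5T\Delta$. With $J$ its support,
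$$\mathcal E\lesssim_T\#J\cdot\Big\{1+\sum_i\min\Big(1,\frac{\Delta^2}{(s_i-e_+)^2}\Big)\Big\}.$$
Lemma 1 gives $E\#\{i:|s_i-e_+|\le R\Delta\}\lesssim R^{3/2}$ for $R\ge1$. So both factors have bounded means, and $\mathcal E=O_P(1)$. Also $s_{r+1}\le d_1(\Gamma)$. By (F3) and Lemma 1, we can choose $T$ and then $T'$ so that, for large $m$, the event
$$\mathcal A=\{s_{r+1}<e_++T\Delta,\quad s_{k_0+1}>e_+-T\Delta,\quad\mathcal E\le T'\}$$
has probability at least $1-\epsilon$ for every $Z_j$.

By Markov's inequality, with probability at least $1-4\epsilon$, half of the indices $j$ satisfy $P(\mathcal A\mid M_j)\ge1/2$. For those indices, Lemma 4 shows that each of the events
$$s_{k_0+1}>e_++T\Delta,\qquad\qquad s_{r+1}<e_+-T\Delta$$
has conditional probability at least $e^{-2T'}/4$. By conditional independence, each event then holds for a fixed positive fraction of the matrices, with conditional probability tending to one. Any collection of $(1-\tau)N$ matrices therefore contains one of each kind.

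Suppose that such a collection has common rank $k\le k_0$ at level $x$. A matrix of the first kind gives $x\ge s_{k+1}>e_++T\Delta$. If also $k>r$, a matrix of the second kind gives $x<s_k<e_+-T\Delta$, which is a contradiction.

At the lower edge, center $\phi$ at $e_-$ and use the event
$$\{s_m>e_--T\Delta,\quad s_{m-k_0}<e_-+T\Delta,\quad\mathcal E\le T'\}.$$
Here $s_m\ge e_--O_P(\Delta)$, by applying (F3) to the restriction of $Z$ to an $(\bar m-r)$-dimensional subspace of the kernel of $\Theta$. The two kinds of matrices now satisfy $s_m>e_-$ and $s_{m-k_0}<e_-$, which excludes common ranks in $[m-k_0,m)$. Let $\epsilon\to0$. ∎

The last lemma concerns the design. Let $Q$ be an $n\times r_{\mathrm x}$ orthonormal basis of the column space of $X$. Let $D_j$ be the diagonal indicator matrix of $S_j$, and put $A_j=Q^TD_jQ$ and $U_j=D_jQA_j^{-1/2}$.

**Lemma 8.** *Suppose Assumption 2 holds. Put $\rho=b/n$ and $t=(1-\limsup\rho)/2$. If $N\le n$, then $\max_j\|A_j/\rho-I\|\to0$ in probability. If $N\le\log n$, then with probability tending to one the block matrix $(U_j^TU_k)_{j,k\le N}$ is $\succeq tI$.*

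*Proof.* Let $\epsilon_n=t/(2\log n)$. Suppose first that each row enters each subsample independently with probability $\rho$. Then $Q^TD_jD_kQ$ has mean $\rho^2I$ for $j\ne k$ and mean $\rho I$ for $j=k$. It is a sum of independent matrices of norm at most $h_{\max}$, with matrix variance at most $\rho h_{\max}$. By the matrix Bernstein inequality (Tropp, 2012), it deviates from its mean by more than $\epsilon_n\rho$ with probability at most
$$2n\exp\{-\epsilon_n^2\rho/(3h_{\max})\}=n^{-\omega(1)}.$$
Conditioning on $|S_j|=|S_k|=b$ multiplies this bound by at most $(n+1)^2$, because $b$ is the binomial mode. A union bound controls all pairs, and gives the first claim.

For $N\le\log n$, we obtain $(Q^TD_jD_kQ)_{j,k}\succeq\rho(1-\rho-t/2)I$ and $A_j\preceq\rho(1+\epsilon_n)I$. The second claim follows. ∎

### A.2 Proof of Theorem 3.1

Write $K'=K\wedge m$. Note that $\log\log K'\sim\log\log m$ and $(\log m)^{-N/2}=K'^{-\alpha+o(1)}$.

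**Upper bounds.** For $\alpha=0$, the trivial bound $V_\tau\le K'$ suffices. Let $\alpha>0$ and fix a small $\epsilon>0$. By Lemma 3, there is a constant $c_3=c_3(\epsilon)$ such that $\Omega=\{\sum_j\chi_j\le c_3N\}$ has probability at least $1-\epsilon$. On $\Omega$, the inequality of arithmetic and geometric means gives $\prod_j\chi_j\le c_3^N$.

Let $\kappa_0$ be a large constant. The region $\{\kappa_0\le\kappa\le K'\}$ consists of at most two compact intervals. Let $\mathcal W_j$ consist of their endpoints, the singular values of $Z_j$ in the region, and the grid levels with $\kappa>K'$. Levels of the last type exist only if $K<m$. By Lemma 1 and (A.1),
$$E\#\{x\in\mathcal W_j:\kappa(x)\le v\}\lesssim v\wedge K'\qquad(v\ge\kappa_0). \tag{A.4}$$

Suppose that $k$ is $\tau$-common at a grid level $x$ with $\kappa(x)\ge\kappa_0$. Let $I$ be a set of $N'=\lceil(1-\tau)N\rceil$ agreeing indices. If $\kappa(x)\le K'$, lower $x$ until it meets an endpoint of the region or a singular value of some $Z_j$ with $j\in I$. This does not change the counts. In either case, the matrices in $I$ have common rank $k$ at a point of $\mathcal W_{j_0}$, for some $j_0\in I$.

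Fix $I$ and $j_0$, and condition on $M_1,\dots,M_N$ and $Z_{j_0}$. On $\Omega$, by Lemma 6, the other matrices in $I$ agree with $Z_{j_0}$ at a given $x\in\mathcal W_{j_0}$ with probability at most $c_4^N\psi(\kappa(x))^{N'-1}$, where $c_4=c_4(\epsilon)$. There are at most $4^N$ choices of $(I,j_0)$. Put $\beta=(1-\epsilon)N/2$. Since $N'-1\sim N$, we can choose $\kappa_0=\kappa_0(\epsilon)$ so that, for large $m$,
$$(4c_4)^N\psi(v)^{N'-1}\le(\log v)^{-\beta}\qquad\text{for all }v\ge\kappa_0 .$$

Let $V^\circ$ count the ranks that are $\tau$-common at grid levels with $\kappa\ge\kappa_0$. Sum over the dyadic values $v=2^l\kappa_0\le m$ and use (A.4). This gives
$$E[V^\circ;\Omega]\lesssim\sum_v(v\wedge K')(\log v)^{-\beta}\lesssim\log m\,\{\kappa_0(\log\kappa_0)^{-\beta}+K'(\log K')^{-\beta}\}.$$
The second inequality holds because $\log v-\beta\log\log v$ is convex in $\log v$. As $\beta\gtrsim\log m/\log\log m$, we obtain
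$$E[V^\circ;\Omega]\le o(1)+K'^{\,1-(1-\epsilon)\alpha+o(1)}. \tag{A.5}$$

It remains to treat levels with $\kappa<\kappa_0$. Put $\ell_0=\kappa_0^{2/3}\Delta$. A $\tau$-common rank $k$ at such a level satisfies
$$k\le\frac2N\sum_j\mathcal N_j(e_+-\ell_0)\qquad\text{or}\qquad m-k\le\frac2N\sum_j\{m-\mathcal N_j(e_-+\ell_0)\}.$$
Both right-hand sides have bounded means, by Lemma 1. So there is a constant $k_0\ge r$ such that, with probability at least $1-\epsilon$, all these ranks lie in $[0,k_0]\cup[m-k_0,m]$. By Lemma 7, with probability tending to one none of them lies in $(r,m)$.

Combine this with (A.5) and let $\epsilon\to0$. We obtain the upper bound in part (a) and the first claim of part (b). The second claim of part (b) is contained in Lemma 7.

**Lower bound.** Let $\alpha<1$, fix $0<\delta<(1-\alpha)\theta/3$, and put $L=m^\delta$. Constants may now depend on $\delta$. At the separated levels in Assumption 3, we have $\kappa\asymp m$ and $w\asymp m^{-1/2}$. We can therefore choose $B\ge m^{\theta-2\delta}$ of these levels, $x_1,\dots,x_B$, whose intervals $J_i$ from Lemma 5 are disjoint. The integers $k_i=\lfloor\bar\nu(x_i)\rfloor$ are distinct and lie in $(r,m)$. Let
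$$\mathcal S_i=\{\mathcal N_j(x_i)=k_i\text{ for all }j\}.$$
Let $\mathcal H_i$ be generated by $M_1,\dots,M_N$ and by the fields $\mathcal F_{J_i}$ of all $N$ matrices. By conditional independence, $P(\mathcal S_i\mid\mathcal H_i)=\prod_j\pi_{ij}$, where $\pi_{ij}=P(\mathcal N_j(x_i)=k_i\mid M_j,\mathcal F_{J_i})$.

*Step 1: one matrix at one level.* Drop the indices $i,j$, and use Lemma 5 with $\mathcal H=\sigma(M)\vee\mathcal F_J$, so that $\pi=F(0)$. Take $z=u$ in (A.2), multiply by $e^{-u^2/\log L}$, and integrate. This gives $\sqrt\pi\,I_1\ge E[I_2\mid\mathcal H]$, where, with $c_5=c_2+1$,
$$I_1=\int_{|u|\le\sqrt L}e^{-u^2/\log L}\sqrt{F(2u)}\,du,\qquad I_2=1_{\mathcal G}\int_{|u|\le\sqrt L}e^{-c_5u^2/\log L}\,1\{\mathcal N(x+wu)=k\}\,du .$$
By Jensen's inequality and the second bound in Lemma 6, the variable $\tilde I_1=I_1/\{(\log m)^{1/4}\log\log m\}$ has bounded mean. The variable $\zeta=I_2/E[I_2\mid\mathcal H]$, with $0/0=0$, has mean at most one.

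In the local coordinates of Lemma 5, put $g=u_k-u_{k+1}$ and $R=|u_k|\vee|u_{k+1}|$. On $\mathcal G\cap\{R\le\sqrt L\}$ we have
$$I_2\ge g\,e^{-c_5R^2/\log L}.$$
Lemma 2 gives $E\log^+(1/g)\lesssim1$.

To control $R$, let $v\le\sqrt L$ be larger than a constant. If $R>v$, then $\mathcal N(x+wv)\ge k$ or $\mathcal N(x-wv)\le k$. In either case the count differs from $\bar\nu$ by at least $cv$. Lemma 1 gives $P(R>v)\lesssim v^{-4}\log^2m$, and hence $E(R^2\wedge L)\lesssim\log m\lesssim\log L$.

Since $\pi\ge I_2^2/(\zeta I_1)^2$ almost surely on $\{I_2>0\}$, we conclude that outside an event of probability $O(m^{-\delta})$,
$$\log(1/\pi)\le\tfrac12\log\log m+2\log\log\log m+\xi. \tag{A.6}$$
Here
$$\xi=2\tilde I_1+2\zeta+2\log^+(1/g)+2c_5(R^2\wedge L)/\log L$$
is nonnegative and has bounded mean.

*Step 2: all matrices at one level.* Call the index $i$ *good* if
$$P(\mathcal S_i\mid\mathcal H_i)\ge p_0:=\exp\{-N(\tfrac12\log\log m+3\log\log\log m)\}=m^{-\alpha\theta+o(1)}.$$
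This event is $\mathcal H_i$-measurable. Sum (A.6) over $j$ and apply Markov's inequality to $\sum_j\xi_{ij}$. The probability that $i$ is not good is $O(Nm^{-\delta}+1/\log\log\log m)$, uniformly in $i$. So the number $B'$ of good indices is at least $B/2$ with probability tending to one.

*Step 3: all levels.* Let $V'=\sum_i1_{\mathcal S_i}$ and $V'_i=V'-1_{\mathcal S_i}$. Because the intervals are disjoint, $V'_i$ is $\mathcal H_i$-measurable. For any $v\ge0$,
$$p_0\,P(i\text{ good},\,V'\le v)\le p_0\,P(i\text{ good},\,V'_i\le v)\le P(\mathcal S_i,\,V'_i\le v)=P(\mathcal S_i,\,V'\le v+1).$$
Summing over $i$ gives $p_0E[B';V'\le v]\le E[V';V'\le v+1]\le v+1$. Therefore
$$P(V'\le v)\le P(B'<B/2)+\frac{2(v+1)}{p_0B}.$$
For $v=m^{(1-\alpha)\theta-3\delta}$, the right-hand side tends to zero. Since $V_\tau\ge V'$ and $\delta$ is arbitrarily small, the lower bound follows. ∎

### A.3 Proof of Theorem 3.2

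Condition on the subsamples and put $Z_j=U_j^TY/\sigma$, transposed if necessary. At level $x$, the rank fitted on $S_j$ is $\mathcal N_j(x)$. The mean $U_j^TXC/\sigma$ has rank at most $r^*$. The noise matrices $U_j^TE/\sigma$ are standard Gaussian, with joint covariance $(U_j^TU_k)_{j,k}\otimes I_q$.

If $N\le2N^*$, then $N\le\log n$ for large $n$. By Lemma 8, the hypotheses of Theorem 3.1 then hold with probability tending to one. That theorem applies to every admissible sequence of means and covariances, so its conclusions hold uniformly over such subsamples. Every $0$-common rank is stable, and every stable rank is $2\eta$-common. This proves part (a).

For part (b), choose $\alpha\in(1,2)$ with $\alpha<\liminf N/N^*$, and put $N_0=\lfloor\alpha N^*\rfloor$. Suppose that some pair $(x,k)$ excluded by Theorem 3.1(b) is $2\eta$-common for the $N$ subsamples. Select $N_0$ of them uniformly at random. By Markov's inequality, the same pair is $4\eta$-common for the selected subsamples with conditional probability at least $1/2$. These are distributed as $N_0$ independent subsamples, so this last event has probability tending to zero by Theorem 3.1(b). Hence both conclusions of Theorem 3.1(b) hold for all $N$ subsamples, with $\tau=2\eta$. ∎

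### A.4 Proof of Corollary 3.1

Let $\hat x$ be the level of $\hat\lambda$. The full-data matrix $Z_0=Q^TY/\sigma$ is a standard Gaussian matrix plus a mean of rank at most $r^*$. So Lemma 1 and (F3) apply to it.

For part (a), pass to a subsequence along which $N/N^*$ converges. By Theorem 3.1(a) and Section A.3, with probability tending to one the subsamples agree unanimously on a rank less than $m$ at some level $x\le e_+-\epsilon_0\sqrt m$. Then $\hat x\le e_+-\epsilon_0\sqrt m$, and Lemma 1 gives $\hat r_{\hat\lambda}\ge cm$ with probability tending to one. For an equally spaced grid, the separated levels can be taken in $[e_-+\epsilon\sqrt m,\ e_-+2\epsilon\sqrt m]$ for any small $\epsilon>0$. The same argument gives $\hat r_{\hat\lambda}\ge(1-O(\epsilon^{3/2}))m$.

For part (b), (F3) and a union bound show that, with probability tending to one, the noise parts of $Z_0,\dots,Z_N$ all have norm at most $(1+\epsilon/2)e_+$. If $r^*\ge1$, Lemma 8 shows that the $r^*$th singular value of each mean is at least $(1-o_P(1))(1+\epsilon)(x_0+e_+)$, uniformly in $j$. By Weyl's inequality, all $N+1$ counts at $x_0$ equal $r^*$. Therefore $\hat x\le x_0$ and $\hat r_{\hat\lambda}\ge r^*$.

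By Section A.3, the shared rank at $\hat x$ is at most $r^*$, and $\hat x>e_++T\Delta$ with probability tending to one for every fixed $T$. Since $d_{r^*+1}(Z_0)\le e_++O_P(\Delta)$, we obtain $\hat r_{\hat\lambda}\le r^*$ with probability tending to one. ∎

## References

Bing, X. and Wegkamp, M. H. (2019). Adaptive estimation of the rank of the coefficient matrix in high-dimensional multivariate response regression models. *Ann. Statist.* 47.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39.

Chandak, R. and Yun, H. (2026). Cross-subspace alignment and dimension selection: asymptotic geometry and phase transitions. arXiv:2611.35181.

Chen, K., Dong, H. and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika* 100.

Dallaporta, S. (2013). Eigenvalue variance bounds for covariance matrices. arXiv:1309.6265.

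Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Elimelech, D. and Huleihel, W. (2024). Detection of correlated random vectors. arXiv:2401.13429.

Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20.

Forrester, P. J. and Lebowitz, J. L. (2014). Local central limit theorem for determinantal point processes. *J. Stat. Phys.* 157.

Forrester, P. J. and Rains, E. M. (2001). Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In *Random Matrix Models and Their Applications*, MSRI Publ. 40.

Götze, F. and Tikhomirov, A. (2005). The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.* 3.

Gustavsson, J. (2005). Gaussian fluctuations of eigenvalues in the GUE. *Ann. Inst. H. Poincaré Probab. Statist.* 41.

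Hough, J. B., Krishnapur, M., Peres, Y. and Virág, B. (2006). Determinantal processes and independence. *Probab. Surv.* 3.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Kolupaiev, O. (2025). Spectral independence of almost fully correlated random matrices. arXiv:2503.21472.

Liu, H., Roeder, K. and Wasserman, L. (2010). Stability approach to regularization selection (StARS) for high dimensional graphical models. *Adv. Neural Inf. Process. Syst.* 23.

*Matching Gaussian databases with unknown geometry: from database alignment to graph alignment* (2026). arXiv:2612.35029.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Nguyen, H., Tao, T. and Vu, V. (2017). Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields* 167.

Nikeghbali, A. (2026). Independent random variables, individual eigenvalues and spacings in beta ensembles. arXiv:2612.45702.

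Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79.

Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.* 274.

Su, Z. (2006). Gaussian fluctuations in complex sample covariance matrices. *Electron. J. Probab.* 11.

Taeb, A., Shah, P. and Chandrasekaran, V. (2020). False discovery and its control in low rank estimation. *J. R. Stat. Soc. B* 82.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wen, C., Wang, Q. and Jiang, Y. (2022). Stability approach to regularization selection for reduced-rank regression. arXiv:2207.00924.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.
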